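\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\|#1\|_\infty}

\title{\bfseries Bootstrap Tests for High-Dimensional Compositional Data: A Short Proof by Shifted Lindeberg Replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhattacharjee et al.\ (2026) proposed a max-norm test, calibrated by the empirical bootstrap, for comparing the mean compositions of several microbial communities. Their proof of its validity relies on a high-dimensional central limit theorem, a Gaussian comparison theorem and bootstrap moment bounds from the literature. We give a short proof that uses none of these. For the logistic test function, the error made in replacing one summand by a Gaussian vector can be cancelled by a deterministic shift of that summand. The shifts add up coordinate by coordinate, so the ordinary Lindeberg method suffices even for heterogeneous observations, and one inequality treats both the sample and the bootstrap sample. We recover the size and power theorems under both of the original tail conditions, with no loss in the growth conditions.
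\end{abstract}

\noindent\textbf{Keywords:} Compositional data; empirical bootstrap; Lindeberg method; maxima of sums; multi-sample test.

\section{Introduction}\label{s:intro}

Microbiome studies record the relative abundances of many taxa in few subjects. Following \citet{ait}, such data are compared after a centered log-ratio (CLR) transformation, which makes their covariance matrix singular. \citet{cao} gave a two-sample max-norm test with an extreme-value calibration. \citet{ebc} treated $K$ samples with the empirical bootstrap, allowing the covariance to vary between groups and even between subjects. Their main theorem says that the test has asymptotically correct size, and a second theorem gives consistency.

Their proof uses the theory of \citet{cck13,cck17}. That theory combines a smoothed maximum and bounds on its derivative tensors, a Slepian--Stein interpolation, the anti-concentration inequality of \citet{naz}, a comparison of Gaussian laws \citep{cck15,cckk22}, and maximal inequalities for sample moments. A second route replaces the interpolation by Lindeberg swaps made in random order \citep{dz,koike,cckk22}.

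More recent work has obtained much sharper Gaussian approximations by longer arguments \citep{gz,lm,cckk26}. Two parts of that work are the closest to ours. \citet{cckk26} use the logistic test function \eqref{eq:f} below, which they trace to McFadden and which also appears in \citet{gz}. For their Theorem 2(ii) they give a self-contained comparison of a sum with a Gaussian vector of the same covariance. It uses Slepian interpolation, an exchange of each summand with an independent copy, a fourth-order Taylor identity and a Bennett inequality. \citet[Theorem 1]{ck26} prove Gaussian anti-concentration by one integration by parts. Our Lemma~\ref{l:lip} is a version of that argument, applied directly to the logistic function.

In this article we return to the fixed-order replacement of \citet{lind} and add a deterministic shift at each step (Lemma~\ref{l:swap}). We have not found this device in the literature on maxima of sums, but it has relatives. In online learning, a correction for each expert is inserted in an exponential potential so that regret depends only on the best expert's own second-order term \citep{cms,sl}. In the sharp central limit theorems, a Taylor error is absorbed by an entropy correction of the test function; see \citet{cckk26} and the account of the work of He and Cheng in \citet{jpw}.

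Section~\ref{s:why} explains the idea. Section~\ref{s:test} defines the test, Section~\ref{s:ass} lists the assumptions, and Section~\ref{s:thm} states the results. Section~\ref{s:disc} is a discussion, and Section~\ref{s:app} contains all proofs.

\section{Why This Matters Mathematically: The Order of Maximum and Sum}\label{s:why}

For independent centered vectors $\xi_1,\dots,\xi_N$, the moment assumption of \citet{ebc} controls $\max_m\sum_iE|\xi_{im}|^3$. The usual Lindeberg argument bounds each swap separately, and so leads to $\sum_i\max_mE|\xi_{im}|^3$, which can be far larger. For example, let each coordinate equal $\pm B$ in a fraction $B^{-2}$ of the observations and vanish in the others, with some coordinate active in every observation. The two quantities are then $NB$ and $NB^3$. Interpolation and random ordering avoid this loss by examining all the summands at one common point.

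We avoid it as follows. Put
\begin{equation}\label{eq:f}
f(x)=\Big(1+\sum_{m=1}^d e^{x_m}\Big)^{-1},\qquad x\in\R^d,
\end{equation}
a smooth version of the indicator of $\{\max_m x_m\le0\}$. A swap made at the point $x$ changes the expectation of $f$ by at most a constant times $\sum_m\Delta_m|\partial_mf(x)|$, where $\Delta_m$ measures the mismatch of moments in coordinate $m$. Since $f$ decreases in every coordinate, a shift by a constant multiple of the vector $\Delta$ changes $f$ by at least that much. The shift does not depend on $x$, so the resulting inequalities can be chained. The shifts are added as vectors, and the maximum over $m$ is taken only at the end. A mismatch of means or covariances is absorbed in the same way, which handles truncation and the bootstrap.

\section{The Empirical Bootstrap Test for Compositional Data}\label{s:test}

\subsection{Preliminaries}

Fix $K\ge2$. There are $N=n_1+\dots+n_K$ independent observations, and $\I_k\subset\{1,\dots,N\}$ indexes the $n_k$ observations of group $k$. Observation $i$ is a composition of $p\ge3$ parts, $X_{ij}=e^{V_{ij}}/\sum_{j'}e^{V_{ij'}}$, generated by an unobserved log-basis vector $V_i\in\R^p$. For $i\in\I_k$ we have $EV_i=\mu^{(k)}$, but the law of $V_i$ may otherwise depend on $i$. Write
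\[
\varepsilon_i=V_i-\mu^{(k)}\quad(i\in\I_k),\qquad
\Sigma^{(k)}=(\sigma^{(k)}_{jj'})=n_k^{-1}\sum_{i\in\I_k}E\varepsilon_i\varepsilon_i^T .
\]
With $G_p=I_p-p^{-1}1_p1_p^T$, the CLR vector is $Z_i=G_p\log X_i=G_pV_i$. Its mean in group $k$ is $\nu^{(k)}=G_p\mu^{(k)}$. The null hypothesis $H_0$ is that the $\mu^{(k)}$ differ only by multiples of $1_p$, that is, $\nu^{(1)}=\dots=\nu^{(K)}$.

\subsection{The Multi-sample Test}

Let $\bar Z^{(k)}$ be the mean of group $k$ and let $w_{kl}=\{n_kn_l/(n_k+n_l)\}^{1/2}$. The statistic is
\[
T=\max_{k<l}w_{kl}\nm{\bar Z^{(k)}-\bar Z^{(l)}}.
\]
Define $\tilde T$ by the same formula with each $\bar Z^{(k)}$ replaced by $\bar Z^{(k)}-\nu^{(k)}$. Under $H_0$ we have $T=\tilde T$.

For $i\in\I_k$ draw $J_i$ uniformly from $\I_k$, independently of the other draws and of the data. Define $T^*$ by replacing each $\bar Z^{(k)}$ by $n_k^{-1}\sum_{i\in\I_k}(Z_{J_i}-\bar Z^{(k)})$. Write $P_*$ for probability given the data. The test of level $\alpha\in(0,1)$ rejects when $T>Q_\alpha$, where
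\[
Q_\alpha=\inf\{t:P_*(T^*\le t)\ge1-\alpha\}.
\]

\section{Assumptions for the Theory}\label{s:ass}

The following conditions are those of \citet{ebc}. The dimension $p$ and the number $B_n\ge1$ may grow with the sample sizes, and $L=\log(Np)$.

\begin{enumerate}
\item[(A.1)] There are constants $0<c_1<c_2<1$ with $c_1<n_k/(n_k+n_l)<c_2$ whenever $k<l$.
\item[(A.2)] There are constants $b>0$, $\delta\in(0,1)$ and positive numbers $a_p\to\infty$ with $2(1+a_p)\le\delta p$ such that $\sigma_{jj}^{(k)}>b$ and $\sum_{j'\ne j}\sigma^{(k)}_{jj'}\le a_p\sigma^{(k)}_{jj}$ for all $j,k$.
\item[(A.3)] $n_k^{-1}\sum_{i\in\I_k}E|\varepsilon_{ij}|^{2+\ell}\le B_n^\ell$ for all $j,k$ and $\ell=1,2$.
\item[(A.4)] $E\exp(|\varepsilon_{ij}|/B_n)\le2$ for all $i,j$.
\item[(A.5)] For a fixed $q>4$, $E\nm{\varepsilon_i}^q\le2B_n^q$ for all $i$.
\item[(A.6)] For a constant $C_s$,
\[
\max_{k<l}\big\{\nm{\mu^{(k)}-\mu^{(l)}}-p^{-1}\|\mu^{(k)}-\mu^{(l)}\|_1\big\}\ge C_s(B_nL/N)^{1/2}.
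\]
\end{enumerate}

Conditions (A.4) and (A.5) are alternatives, and (A.6) concerns power only. We never use the case $\ell=2$ of (A.3). The error of approximation is measured by
\[
\epsilon_n=\begin{cases}
(B_n^2L^7/N)^{1/6}&\text{under (A.4)},\\[2pt]
(B_n^2L^7/N)^{1/6}+(B_n^2L^3/N^{1-4/q})^{1/2}&\text{under (A.5)}.
\end{cases}
\]
Unless stated otherwise, $C$ denotes a constant that depends only on $K,c_1,c_2,b,\delta,q$ and may change from line to line.

\section{Theoretical Guarantees and Their Scope}\label{s:thm}

\begin{theorem}[Size]\label{t:size}
Assume (A.1)--(A.3) and one of (A.4), (A.5). With probability at least $1-C/N$,
\[
\sup_t|P(\tilde T\le t)-P_*(T^*\le t)|\le C\epsilon_n.
\]
Under $H_0$, $|P(T>Q_\alpha)-\alpha|\le C\epsilon_n$ for every $\alpha\in(0,1)$. In particular, $P(T>Q_\alpha)\to\alpha$ if $\epsilon_n\to0$.
\end{theorem}

\begin{theorem}[Power]\label{t:power}
There is a constant $C_s$, depending only on $K,c_1,c_2$, with the following property. If the assumptions of Theorem~\ref{t:size} hold, $\epsilon_n\to0$, and (A.6) holds with this $C_s$, then $P(T>Q_\alpha)\to1$ for each $\alpha\in(0,1)$.
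\end{theorem}

\begin{remark}
These results contain Theorems 1 and 2 of \citet{ebc}. The growth conditions are omitted from the statements there, but are given in the proof of their Theorem 1 as
\[
B_n^2L^7/N\to0,\qquad B_n^2L^3(\log N)^{4/q}/N^{1-4/q}\to0 .
\]
They imply $\epsilon_n\to0$. Our bound also matches, or slightly improves, the rates in the approximation lemma of their Appendix A. (One later display in their proof has exponent $1/4$ in place of $1/6$. It does not follow from that lemma, and we do not claim it.) As in their proof, $C_s$ is a sufficiently large constant.
\end{remark}

\begin{remark}
A growth condition cannot be dispensed with. Take $p=3$ and two equal groups. Let the $V_{ij}$ be independent, equal to $N$ and to $-N$ with probability $1/(2N^2)$ each, and zero otherwise. Then (A.1)--(A.5) hold with $B_n=N$, $b=1/2$, $a_p=p/12$ and $\delta=5/6$. With probability at least $1-3/N$ every $V_{ij}$ vanishes and $T=Q_\alpha=0$. Hence $P(T>Q_\alpha)\to0$.
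\end{remark}

\section{Conclusion and Discussion}\label{s:disc}

The validity of the test follows from one replacement inequality, used once for the data and once for the resample. Apart from elementary inequalities, the only tools are Taylor's formula in one variable and Gaussian integration by parts. The proof has no interpolation path, random ordering, induction or derivative tensors, and it needs no separate comparison of Gaussian laws. The CLR structure enters only through Lemma~\ref{l:clr}, so the argument applies to other stratified bootstrap maxima with the same moment bounds. It does not reach the better rates of \citet{cckk22,cckk26}, which Theorems~\ref{t:size} and~\ref{t:power} do not require.

\section{Appendix}\label{s:app}

\subsection*{Appendix A: proofs of the main theorems}

We first write both statistics as maxima of sums. Let $d=K(K-1)p$, and index the coordinates of $\R^d$ by the triples $m=(l,l',j)$ with $l\neq l'$. For $i\in\I_k$ put
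\[
U_{im}=w_{ll'}\,n_k^{-1}\big(\mathbf 1\{k=l\}-\mathbf 1\{k=l'\}\big)(G_p\varepsilon_i)_j .
\]
The $U_i$ are independent and centered. Let $\bar U_k$ be their average over $\I_k$. Exchanging $l$ and $l'$ changes the sign, so
\begin{equation}\label{eq:rep}
\tilde T=\max_m\sum_{i=1}^NU_{im},\qquad T^*=\max_m\sum_{k=1}^K\sum_{i\in\I_k}(U_{J_i}-\bar U_k)_m .
\end{equation}
We use four lemmas, all proved in Appendix B. The first collects routine moment bounds, of the kind also derived by \citet{ebc}.

\begin{lemma}\label{l:clr}
Let $N\ge3$. Put $(r,D)=(L,B_nL)$ under (A.4) and $(r,D)=(q,B_n)$ under (A.5). Under the assumptions of Theorem~\ref{t:size}, for all $i$ and $m$,
\[
\sum_iEU_{im}^2\ge(1-\delta)b,\qquad \sum_iE|U_{im}|^3\le \frac{CB_n}{\sqrt N},\qquad E\nm{U_i}^r\le2\Big(\frac{CD}{\sqrt N}\Big)^r,
\]
where $C$ depends only on $K,c_1,c_2$.
\end{lemma}

For a random vector $Y$ and a centered Gaussian vector $\gamma$ in $\R^d$, define the deterministic vector $\Delta=\Delta(Y,\gamma)$ by
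\[
\Delta_m=|EY_m|+\max_{m'}|EY_mY_{m'}-E\gamma_m\gamma_{m'}|+E|Y_m|^3 .
\]

\begin{lemma}[Shifted replacement]\label{l:swap}
There are absolute constants $C_0$ and $\kappa\in(0,1]$ such that, if $\nm Y\le\kappa$ and $\max_mE\gamma_m^2\le\kappa^2$, then for every $x\in\R^d$
\[
Ef(x+Y+C_0\Delta)\le Ef(x+\gamma)\le Ef(x+Y-C_0\Delta).
\]
\end{lemma}

\begin{lemma}\label{l:lip}
Let $\Gamma$ be a centered Gaussian vector in $\R^d$ whose coordinates have variances at least $\sigma^2>0$. Then $H(t)=Ef(\Gamma-t1_d)$ is a distribution function, and $0\le H'\le\sigma^{-1}\sqrt{2\log(d+1)}$.
\end{lemma}

\begin{lemma}\label{l:cdf}
Let $Y_1,\dots,Y_N$ be independent, and let $\gamma_1,\dots,\gamma_N$ be independent centered Gaussian vectors, with each pair $(Y_i,\gamma_i)$ as in Lemma~\ref{l:swap}. Define $H$ from $\Gamma=\sum_i\gamma_i$, and let $\Lambda=\max_m\sum_i\Delta_m(Y_i,\gamma_i)$. For every $h>0$,
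\[
\sup_t\Big|P\Big(\max_m\sum_iY_{im}\le t\Big)-H(t)\Big|\le(C_0\Lambda+h)\sup_tH'(t)+de^{-h}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:size}]
Write $\epsilon=\epsilon_n$. We may assume that $\epsilon$ is below a small constant, since otherwise the claims hold with a large $C$. By (A.1), $N\le Cn_k$. As $L/N\le\epsilon^6$, we then have $N\ge3$ and $2\le L\le\min_kn_k$. Also $1/N\le\epsilon$ and $d+1\le K^2p\le e^{2L}$.

\medskip
\noindent\emph{Step 1: scaling and truncation.} Put
\[
\beta=L^{3/2}/\epsilon,\qquad\xi_i=\beta U_i,\qquad Y_i=\xi_i\mathbf 1\{\nm{\xi_i}\le\kappa/2\}.
\]
Since $\epsilon^3\ge B_nL^{7/2}/\sqrt N$, Lemma~\ref{l:clr} gives
\begin{equation}\label{eq:third}
\sum_iE|Y_{im}|^3\le C\beta^3B_n/\sqrt N\le CL .
\end{equation}
It also gives
\[
\tau:=\sum_iE\big(2\nm{\xi_i}/\kappa\big)^r\le2N\big(C\beta D/\sqrt N\big)^r\le C/N .
\]
To see the last inequality under (A.4), note that $\beta D/\sqrt N\le\epsilon^2$, so the power is at most $e^{-2L}\le N^{-2}$. Under (A.5), $\beta D/\sqrt N\le N^{-2/q}$, so the power is at most $C^qN^{-2}$.

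When $Y_i\ne\xi_i$, each of $1$, $\nm{\xi_i}$ and $\nm{\xi_i}^2$ is at most $(2\nm{\xi_i}/\kappa)^r$. Let $\Ev_0$ be the event that $Y_i=\xi_i$ for all $i$. Using $E\xi_i=0$, we obtain
\begin{equation}\label{eq:trunc}
P(\Ev_0^c)\le\tau,\qquad\sum_i|EY_{im}|\le\tau,\qquad\sum_iEY_{im}^2\ge\beta^2(1-\delta)b-\tau\ge\beta^2/C .
\end{equation}
Define $H$ from $\Gamma\sim N(0,\sum_iEY_iY_i^T)$. By Lemma~\ref{l:lip}, $H'\le C\sqrt L/\beta=C\epsilon/L$. Therefore, with this $H$ and $h=3L$, the bound in Lemma~\ref{l:cdf} is at most $C\epsilon$ whenever $\Lambda\le CL$. We check that condition twice.

\medskip
\noindent\emph{Step 2: the sample.} Pair $Y_i$ with $\gamma_i\sim N(0,EY_iY_i^T)$. The second moments agree, so $\Lambda\le CL$ by \eqref{eq:third} and \eqref{eq:trunc}. On $\Ev_0$ we have $\beta\tilde T=\max_m\sum_iY_{im}$. Hence
\begin{equation}\label{eq:sample}
\sup_t|P(\beta\tilde T\le t)-H(t)|\le C\epsilon .
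\end{equation}

\noindent\emph{Step 3: the bootstrap sample.} Condition on the data. For $i\in\I_k$, let $Y_i^*=Y_{J_i}-\bar Y_k$, where $\bar Y_k$ is the average of the $Y_i$ over $\I_k$. Pair it with $\gamma_i^*\sim N(0,n_k^{-1}\sum_{i'\in\I_k}EY_{i'}Y_{i'}^T)$, where $E$ is the unconditional expectation. The pairs satisfy the hypotheses of Lemma~\ref{l:swap}, and $\sum_i\gamma_i^*$ has the law of $\Gamma$. Given the data, $Y_i^*$ has mean zero and covariance $n_k^{-1}\sum_{i'\in\I_k}Y_{i'}Y_{i'}^T-\bar Y_k\bar Y_k^T$. Thus
\begin{equation}\label{eq:boot}
\sum_{i\in\I_k}\Delta_m(Y_i^*,\gamma_i^*)\le\max_{m'}\Big|\sum_{i\in\I_k}(Y_{im}Y_{im'}-EY_{im}Y_{im'})\Big|+n_k\nm{\bar Y_k}^2+8\sum_{i\in\I_k}|Y_{im}|^3 .
\end{equation}

One scalar inequality bounds all three terms. For independent $\eta_i$ with $|\eta_i|\le1$, the inequality $e^y\le1+y+y^2$ on $[-1,1]$ gives $Ee^{\pm(\eta_i-E\eta_i)}\le e^{E\eta_i^2}$. By Markov's inequality,
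\[
P\Big(\Big|\sum_i(\eta_i-E\eta_i)\Big|>\sum_iE\eta_i^2+6L\Big)\le2e^{-6L}.
\]
Apply this within each group, for all $m$ and $m'$, to
\[
\eta_i=Y_{im}Y_{im'},\qquad\eta_i=(L/n_k)^{1/2}\,Y_{im},\qquad\eta_i=|Y_{im}|^3 .
\]
In each case $\sum_iE\eta_i^2\le CL$, by \eqref{eq:third} and $\nm{Y_i}\le1$. In the last two cases also $|\sum_iE\eta_i|\le CL$, by \eqref{eq:trunc} and \eqref{eq:third}. There are at most $3Kd^2\le3Ke^{4L}$ sums, so all their deviations are at most $CL$ outside an event of probability $C/N$. The second case then gives $(Ln_k)^{1/2}\nm{\bar Y_k}\le CL$, and each term in \eqref{eq:boot} is at most $CL$. Summing over $k$ yields $\Lambda\le CL$.

On $\Ev_0$ we have $\beta T^*=\max_m\sum_iY^*_{im}$, by \eqref{eq:rep}. So there is an event $\Ev$, with $P(\Ev^c)\le C/N$, on which
\begin{equation}\label{eq:star}
\sup_t|P_*(\beta T^*\le t)-H(t)|\le C\epsilon .
\end{equation}
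Together with \eqref{eq:sample}, this proves the first claim.

\medskip
\noindent\emph{Step 4: the critical value.} Let $\rho=C\epsilon$ bound both \eqref{eq:sample} and \eqref{eq:star}. As $H$ is continuous, we can choose $t_\pm$ with $H(t_\pm)=1-\alpha\pm2\rho$. On $\Ev$, \eqref{eq:star} gives $t_-<\beta Q_\alpha\le t_+$. Under $H_0$ we have $T=\tilde T$, so \eqref{eq:sample} gives
\[
\alpha-3\rho-P(\Ev^c)\le P(T>Q_\alpha)\le\alpha+3\rho+P(\Ev^c).
\]
The lower bound uses only $t_+$ and the upper bound only $t_-$. If either point does not exist, the corresponding bound is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:power}]
We keep the notation above. The constants $C_2,C_3,C_4$ below depend only on $K,c_1,c_2$. By H\"older's inequality and Lemma~\ref{l:clr},
\[
E\Gamma_m^2\le\beta^2N^{1/3}\Big(\sum_iE|U_{im}|^3\Big)^{2/3}\le C_2\beta^2B_n .
\]
The Gaussian tail bound gives $P(\max_m\Gamma_m>\beta\sqrt{6C_2B_nL})\le de^{-3L}\le1/N$. From \eqref{eq:f},
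\[
1-H(t)\le P\big(\max_m\Gamma_m>t-3L\big)+de^{-3L}.
\]
Since $L\le\beta$, it follows that $1-H(\beta t_0)\le2/N$ for $t_0=C_3\sqrt{B_nL}$ with $C_3=\sqrt{6C_2}+3$. By \eqref{eq:sample} and \eqref{eq:star}, both $\tilde T\le t_0$ and $Q_\alpha\le t_0$ hold with probability tending to one.

Now $\nm{G_pv}\ge\nm v-p^{-1}\|v\|_1$ for every $v$, and $w_{kl}\ge\sqrt N/C_4$ by (A.1). Thus (A.6) gives
\[
T\ge\max_{k<l}w_{kl}\nm{\nu^{(k)}-\nu^{(l)}}-\tilde T\ge(C_s/C_4)\sqrt{B_nL}-\tilde T .
\]
With $C_s=3C_3C_4$ we get $T\ge2t_0>Q_\alpha$ with probability tending to one.
\end{proof}

\subsection*{Appendix B: proofs of the lemmas}

For $x\in\R^d$ let $\pi_0(x)=f(x)$ and $\pi_m(x)=e^{x_m}f(x)$, $1\le m\le d$. These $d+1$ weights are positive and sum to one. For $m,m'\ge1$,
\[
\partial_mf=-\pi_0\pi_m,\qquad \partial_{m'}\pi_m=\pi_m(\mathbf 1\{m=m'\}-\pi_{m'}).
\]
Sums over $m$ or $m'$ without limits run from $1$ to $d$.

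\begin{proof}[Proof of Lemma~\ref{l:clr}]
By (A.2) and $1_p^T\Sigma^{(k)}1_p\ge0$,
\[
(G_p\Sigma^{(k)}G_p)_{jj}\ge\sigma_{jj}^{(k)}-\frac2p\sum_{j'}\sigma_{jj'}^{(k)}\ge\Big(1-\frac{2(1+a_p)}p\Big)\sigma_{jj}^{(k)}\ge(1-\delta)b .
\]
For $m=(l,l',j)$, the sum $\sum_iEU_{im}^2$ is a convex combination of these quantities for $k=l$ and $k=l'$, because $w_{ll'}^2(n_l^{-1}+n_{l'}^{-1})=1$. This proves the first bound.

Next, $w_{ll'}/n_k\le n_k^{-1/2}\le C/\sqrt N$ for $k\in\{l,l'\}$, so
\[
|U_{im}|\le\frac{C}{\sqrt N}\Big(|\varepsilon_{ij}|+\frac1p\sum_{j'}|\varepsilon_{ij'}|\Big)\le\frac{2C}{\sqrt N}\nm{\varepsilon_i}.
\]
The first inequality, convexity of the cube and (A.3) give the second bound. The third is immediate under (A.5). Under (A.4), use $x^L\le L^Le^x$ for $x\ge0$ to get $E\nm{\varepsilon_i}^L\le2p(B_nL)^L\le2(eB_nL)^L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:swap}]
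Fix $x$ and write $\pi_m=\pi_m(x)$. For $y\in\R^d$ set $y_0=0$ and $\av{\phi(y)}=\sum_{m=0}^d\pi_m\phi(y_m)$. Then $f(x+sy)=f(x)/M(s)$, where $M(s)=\av{e^{sy}}$, and
\[
(1/M)'''=-M'''/M^2+6M'M''/M^3-6(M')^3/M^4 .
\]
For $s\in[0,1]$ we have $|M^{(j)}(s)|\le\av{|y|^je^{|y|}}$, and $1/M(s)\le\av{e^{|y|}}$ by Jensen's inequality. For nondecreasing $\phi$ and $\psi$, Chebyshev's association inequality states that $\av{\phi(|y|)}\av{\psi(|y|)}\le\av{\phi(|y|)\psi(|y|)}$. Hence $|(1/M)'''|\le13\av{|y|^3e^{7|y|}}$, and Taylor's formula gives
\begin{equation}\label{eq:taylor}
\Big|\frac{f(x+y)}{f(x)}-\Big(1-\av y-\frac12\av{y^2}+\av y^2\Big)\Big|\le3\av{|y|^3e^{7|y|}}.
\end{equation}

Take $y=Y$ and $y=\gamma$, for now with any $\kappa\le1$, and compare expectations. Since $\av y^2=\sum_{m,m'}\pi_m\pi_{m'}y_my_{m'}$ and $\sum_{m'}\pi_{m'}\le1$, the expectations of the two polynomials differ by at most $\frac32\sum_m\pi_m\Delta_m$. For the remainders, $E|Y_m|^3e^{7|Y_m|}\le e^7\Delta_m$. Also $\Delta_m\le4\kappa\le4$, so $s_m^2:=E\gamma_m^2$ satisfies
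\[
s_m^2\le EY_m^2+\Delta_m\le\Delta_m^{2/3}+\Delta_m\le3\Delta_m^{2/3}.
\]
As $s_m\le1$, the expectation $E|\gamma_m|^3e^{7|\gamma_m|}$ is at most an absolute constant times $s_m^3$, and hence at most an absolute constant times $\Delta_m$. So there is an absolute constant $C_1\ge1$ with
\begin{equation}\label{eq:err}
|Ef(x+Y)-Ef(x+\gamma)|\le C_1f(x)\sum_m\pi_m\Delta_m .
\end{equation}

It remains to cancel this error. If $\nm z\le2$, then $f(x+z)\ge e^{-2}f(x)$, so
\[
-\partial_mf(x+z)=e^{x_m+z_m}f(x+z)^2\ge e^{-6}f(x)\pi_m .
\]
Choose $C_0=e^6C_1$ and $\kappa=1/(4C_0)$, so that $\nm{C_0\Delta}\le1$. Integrate the last inequality along the segments from $Y$ to $Y\pm C_0\Delta$. For every value of $Y$, this shows that both
\[
f(x+Y)-f(x+Y+C_0\Delta)\quad\text{and}\quad f(x+Y-C_0\Delta)-f(x+Y)
\]
are at least the right side of \eqref{eq:err}. Taking expectations proves the lemma.
\end{proof}

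\begin{proof}[Proof of Lemma~\ref{l:lip}]
As $t$ runs over $\R$, $f(\Gamma-t1_d)$ increases from $0$ to $1$, so $H$ is a distribution function. Evaluate the weights at $\Gamma-t1_d$. Then $H'(t)=E[\pi_0\sum_m\pi_m]$. Let $\sigma_m^2=E\Gamma_m^2$. Gaussian integration by parts, valid for any covariance matrix, and the bound $E\Gamma_m\Gamma_{m'}\le\sigma_m\sigma_{m'}$ give
\[
E[\Gamma_m\pi_m]=\sum_{m'}E[\Gamma_m\Gamma_{m'}]\,E[\partial_{m'}\pi_m]\ge\sigma_mE\Big[\pi_m\Big(\sigma_m-\sum_{m'}\sigma_{m'}\pi_{m'}\Big)\Big].
\]
Divide by $\sigma_m$ and sum over $m$. Since $1-\sum_m\pi_m=\pi_0$,
\[
\sigma H'(t)\le E\Big[\pi_0\sum_m\sigma_m\pi_m\Big]\le E\sum_m\pi_m\frac{\Gamma_m}{\sigma_m}\le ER,
\qquad R=\max\Big(0,\max_m\frac{\Gamma_m}{\sigma_m}\Big).
\]
Finally, $e^{\lambda ER}\le Ee^{\lambda R}\le(d+1)e^{\lambda^2/2}$ for $\lambda>0$, which gives $ER\le\sqrt{2\log(d+1)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:cdf}]
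Take the two families to be independent of each other, and let $S=\sum_iY_i$. Replace $\gamma_1,\dots,\gamma_N$ one at a time, applying Lemma~\ref{l:swap} conditionally on the other summands. The shifts add up to $C_0\sum_i\Delta(Y_i,\gamma_i)$, whose coordinates are at most $C_0\Lambda$. Since $f$ decreases in each coordinate,
\[
Ef\big(S-(t-C_0\Lambda)1_d\big)\le H(t)\le Ef\big(S-(t+C_0\Lambda)1_d\big)\qquad\text{for all }t.
\]
Directly from \eqref{eq:f},
\[
f(z+h1_d)-e^{-h}\le\mathbf 1\{\max_mz_m\le0\}\le f(z-h1_d)+de^{-h}.
\]
Put $z=S-t1_d$ and combine the two displays:
\[
H(t-C_0\Lambda-h)-e^{-h}\le P\big(\max_mS_m\le t\big)\le H(t+C_0\Lambda+h)+de^{-h}.
\]
The mean value theorem completes the proof.
\end{proof}

\end{document}
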